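# When Does Discriminative Learning with Feature Incompletion Impute for Other Targets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be trained on incomplete features by maximizing only the conditional likelihood of a target. Such a model contains an imputer, although it is never asked to fit the features. We ask whether this imputer is also correct for targets that were absent from training. Suppose that the data have $L$ latent classes and the training target has $c$ labels. The usual rank argument gives a positive answer only if $c\ge L$. We settle the case $c<L$ for almost every data distribution with sufficiently many $k$-valued features; $k^4$ features always suffice. If $k\le L$, discriminative training recovers the entire joint distribution. If $L<k<(c+1)(L-1)$, the optimal models form a set of exponential dimension, yet all of them impute Bayes-optimally for every target of the latent class. If $k\ge(c+1)(L-1)$, this guarantee fails for any number of features. We also show that a block of features below the threshold extends the guarantee to all other features, including continuous ones.

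## 1 INTRODUCTION

We study the reuse of an imputation model across prediction tasks. Consider a hospital that trains a model to predict mortality from incomplete records. It later adopts a readmission score that requires complete records, and fills in the missing entries by sampling from the mortality model. Are the resulting readmission probabilities correct?

If the first model has learned the true feature distribution, they are. The question is harder for *discriminative inference with incomplete features for generative models* (DIG), which Miyaguchi et al. (2022) made practical for latent variable models (LVMs). DIG keeps a joint model of the features and the target, but rewards only the prediction of the target. Their analysis accordingly calls a model correct when its predictions are correct, whatever its feature distribution. It leaves open what the feature decoder learns.

One might expect the decoder to learn only what the training target needs. A binary target sees a one-dimensional projection of the latent posterior, and a second target may depend on a different projection. Indeed, transfer guarantees for learned representations typically assume that the training target is linearly rich enough to separate the latent classes (Lee et al., 2021).

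We show that DIG can do without this assumption. Its predictions for all masks must come from a single joint distribution. When there are many features, this requirement forces the imputer to be correct for every target of the latent class, exactly when the number of values per feature is below $(c+1)(L-1)$. The learner is unrestricted and need not know $L$. For example, one binary target suffices for five-valued features and every $L$, but not for six-valued features.

Section 2 formulates the question, and Section 3 states the results. Section 4 gives examples. Section 5 discusses earlier work, and Section 6 concludes with limitations. Proofs are collected in the appendix.

## 2 PRELIMINARY

We first define transfer and then reduce it to a comparison of two linear spaces.

### 2.1 TRANSFER FORMULATION

Let $[n]:=\{1,\dots,n\}$. The target is $y\in[c]$ with $c\ge2$. Each feature $x_j$, $j\in[d]$, is either real or categorical with $k_j\ge2$ values. An incomplete vector $u$ is obtained from $x$ by replacing some entries with the symbol $\bot$, and $\mathcal U=\prod_j\mathcal U_j$ is the set of all such vectors. Integrals over categorical values are sums. With real features, identities are meant almost everywhere.

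Entries are missing completely at random (MCAR), and every mask has positive probability. We omit the mask probabilities from all densities.

**Data distribution.** The data follow the MCAR model of Miyaguchi et al. (2022, Equation 5) with a latent class $z\in[L]$:

$$p^*(y,u)=V_y(u):=\sum_{z\in[L]}\pi_{yz}\,v_z(u),\qquad v_z(u):=\prod_{j\in[d]}v_{j,z}(u_j).\tag{1}$$

Here $\pi_{yz}:=p^*(y,z)>0$, and $\pi_z\in\mathbb R^c$ is the $z$-th column of $\pi$. The *decoder* of feature $j$ is $v_{j,z}(a):=p^*(x_j=a|z)>0$, extended by $v_{j,z}(\bot):=1$. The phrase "almost every parameter" refers to Lebesgue measure on the relevant probability simplices.

**Learner.** The learner may choose any positive density $p_\theta(y,x)$. Up to a constant, the expected DIG objective is $-\mathcal E(\theta)$, where

$$\mathcal E(\theta):=\mathbb E_u\,D_{\rm KL}\big(p^*(y|u)\,\|\,p_\theta(y|u)\big).$$

We therefore call $\theta$ *DIG-optimal* if $p_\theta(y|u)=p^*(y|u)$ for all $y$ and $u$.

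**Second target.** A *second target* is a finite-valued variable $y'$ that is independent of $x$ given $z$. We are given its complete-data predictor $p^*(y'|x)$ and average it over imputations from the learned model:

$$\hat p_\theta(y'|u):=\mathbb E_{x\sim p_\theta(x|u)}\big[p^*(y'|x)\big].$$

**Definition 1** (Transfer). *A model $\theta$ transfers if $\hat p_\theta(y'|u)=p^*(y'|u)$ for all $u$ and all second targets. We say that DIG transfers if every DIG-optimal model does.*

### 2.2 TRANSFER AS A LINEAR PROBLEM

For an integrable function $F$ on $\mathcal U$, put

$$D_jF(u_{-j}):=\int F(u_{-j},a)\,\mathrm da-F(u_{-j},\bot),$$

where $a$ runs over the values of $x_j$. Call $F$ *additive* if $D_jF=0$ for all $j$. Equivalently, $F(u)$ is the integral of $F(x)$ over the completions $x$ of $u$. The functions $v_z$, $V_y$ and $p_\theta(y,\cdot)$ are additive.

**Proposition 2** (Linearization). *Let $r_\theta(u):=p_\theta(u)/p^*(u)$.*

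1. *If $\theta$ is DIG-optimal, then every $r_\theta V_y$ is additive. Conversely, suppose that $r>0$, $r(\bot,\dots,\bot)=1$ and every $rV_y$ is additive. Then $r(x)p^*(y,x)$ is a DIG-optimal density with $r_\theta=r$.*
2. *A model $\theta$ transfers if and only if every $r_\theta v_z$ is additive.*

For categorical features, we must thus compare

$$\mathcal K_{\rm opt}:=\{r: rV_y\text{ is additive for all }y\},\qquad \mathcal K_{\rm tr}:=\{r: rv_z\text{ is additive for all }z\}.$$

We always have $1\in\mathcal K_{\rm tr}\subseteq\mathcal K_{\rm opt}$. Since each $v_z$ is a product of positive factors,

$$\mathcal K_{\rm tr}=\bigotimes_{j\in[d]}\big\{h\in\mathbb R^{\mathcal U_j}: D_j(hv_{j,z})=0\text{ for all }z\big\}.\tag{2}$$

The $j$-th factor has dimension $k_j+1-\min\{k_j,L\}$ for almost every decoder.

**Challenge: Fewer labels than latent classes.** If $\pi$ has rank $L$, each $v_z$ is a linear combination of the $V_y$, so DIG transfers. We call this the *rank argument*. It covers almost every $\pi$ when $c\ge L$. It also applies to a real target with linearly independent class densities. For classification with $c<L$ it gives nothing, because optimality imposes $c$ families of equations while transfer requires $L$.

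## 3 TRANSFERABILITY OF DIG-LVM

Section 3.1 states the main result, and Section 3.2 explains its threshold

$$\bar k:=(c+1)(L-1).$$

Section 3.3 treats features of mixed types. Section 3.4 treats near-optimal models and continuous latent variables.

### 3.1 THREE REGIMES

**Theorem 3** (Sharp thresholds). *Let $2\le c<L$. Suppose that every feature has $k\ge2$ values and that $d\ge k^2\min\{k,L\}^2$. For almost every $(\pi,v)$, the following hold.*

1. *If $k\le L$, the only DIG-optimal density is $p^*$.*
2. *If $L<k<\bar k$, the DIG-optimal densities form a convex set of dimension $(k+1-L)^d-1$, and all of them transfer.*
3. *If $k\ge\bar k$, some DIG-optimal density does not transfer. This part holds for every $d\ge1$.*

In the middle regime, the objective leaves exponentially many directions of the feature distribution undetermined. None of these directions affects any second target.

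### 3.2 ORIGIN OF THE THRESHOLD

**A model that does not transfer.** Any $c+1$ columns of $\pi$ are dependent, say $\sum_{z\le c+1}\gamma_z\pi_z=0$. Take a product function $b=\prod_jb_j$ and set $h:=\sum_{z\le c+1}\gamma_z\,b/v_z$. The terms proportional to $b$ cancel in $hV_y$, which leaves

$$hV_y=\sum_{z\le c+1}\ \sum_{z'\ne z}\gamma_z\pi_{yz'}\,b\,\frac{v_{z'}}{v_z}.\tag{3}$$

This sum has $\bar k$ terms. If each feature has at least $\bar k$ values, we can make all of them additive while $b$ is not. Perturbing by $h$ then preserves optimality and destroys transfer.

**No cancellation is cheaper.** The positive result must exclude every other perturbation. Its combinatorial part says that Equation 3 is the shortest expression of its kind. Let $\Lambda_n:=\{t\in\mathbb Z^L:\sum_zt_z=n\}$, and let $e_z$ be the unit vectors.

**Lemma 4** (Cost of a cancellation). *Let $2\le c<L$ and let $\mathbb F$ be a field. Suppose that any $c$ of the vectors $\pi_1,\dots,\pi_L\in\mathbb F^c$ are independent. For a finitely supported $g:\Lambda_0\to\mathbb F$, define*

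$$N_g(\tau):=\sum_zg(\tau-e_z)\,\pi_z,\qquad\tau\in\Lambda_1.$$

*Call $\tau$ cancelled if $N_g(\tau)=0$ although some $g(\tau-e_z)\ne0$. If a cancelled point exists, then $|\operatorname{supp}N_g|\ge\bar k$.*

The other part of the proof produces such a $g$ from any element of $\mathcal K_{\rm opt}\setminus\mathcal K_{\rm tr}$. Each feature lets us force one more zero of a certain function on $\Lambda_1$. Enough zeros enclose a small region, and the restriction to that region is an $N_g$ with a cancelled point.

**Proposition 5** (Optimality implies transfer). *Let $2\le c<L\le\kappa<\bar k$. Suppose that all features are categorical with at most $\kappa$ values and that $d\ge\kappa^2L^2$. Then $\mathcal K_{\rm opt}=\mathcal K_{\rm tr}$ for almost every $(\pi,v)$.*

### 3.3 FEATURES OF MIXED TYPES

Only some of the features need to lie below the threshold.

**Theorem 6** (Mixed features). *Let $2\le c<L$.*

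1. *Let $L\le\kappa<\bar k$, and let $B$ be a set of at least $\kappa^2L^2$ categorical features with at most $\kappa$ values each. Fix arbitrary decoders for the other features, which may be real or categorical. Then DIG transfers for almost every $(\pi,(v_j)_{j\in B})$.*
2. *Suppose that each feature is either categorical with at least $\bar k$ values, or real with $L$ distinct Gaussian class densities. Then DIG fails to transfer, for every $d\ge1$, every $\pi$ and almost every choice of the categorical decoders.*

Thus Gaussian features alone do not guarantee transfer. Adding a block of coarse categorical features repairs the imputation of the Gaussian features as well.

### 3.4 NEAR-OPTIMAL MODELS AND CONTINUOUS LATENT VARIABLES

Exact transfer implies an excess-risk bound.

**Proposition 7** (Excess-risk transfer). *Suppose that all features are categorical and $\mathcal K_{\rm opt}=\mathcal K_{\rm tr}$. There is a constant $C$, depending only on $(\pi,v)$ and the mask distribution, with the following property. If $p_\theta(x)\ge\eta\,p^*(x)$ for all $x$, where $\eta>0$, then every second target satisfies*

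$$\mathbb E_u\,D_{\rm KL}\big(p^*(y'|u)\,\|\,\hat p_\theta(y'|u)\big)\le C\eta^{-2}\,\mathcal E(\theta).$$

The conditional evidence lower bound of Miyaguchi et al. (2022) is at most $\ln p_\theta(y|u)$. Its expected shortfall from $\ln p^*(y|u)$ is therefore at least $\mathcal E(\theta)$ and may replace $\mathcal E(\theta)$ in this bound.

Exact recovery also extends to data with continuous latent variables.

**Corollary 8** (Analytic families). *Let $d\ge k^4$. Let $p^*_\omega$ be a family of positive distributions on $[c]\times[k]^d$ that is real-analytic in $\omega$ on a connected open set. Suppose that its closure contains every model of Equation 1 with $L=k$. Then, for almost every $\omega$, the only DIG-optimal density for data from $p^*_\omega$ is $p^*_\omega$.*

One example is a uniform latent variable on $[0,1]$, followed by a hidden layer of $k-1$ sigmoid units and softmax heads. Steep sigmoids approximate any decoder with $k$ constant pieces.

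## 4 EXAMPLES

The following examples illustrate the roles of $L$ and $d$.

**Dependence on the number of latent classes.** Table 1 evaluates Theorem 3.

| $c$ | $L$ | Joint law recovered | Transfer without recovery | Transfer can fail |
|---|---|---|---|---|
| 2 | 3 | $k\le3$ | $4\le k\le5$ | $k\ge6$ |
| 2 | 4 | $k\le4$ | $5\le k\le8$ | $k\ge9$ |
| 2 | 10 | $k\le10$ | $11\le k\le26$ | $k\ge27$ |
| 4 | 10 | $k\le10$ | $11\le k\le44$ | $k\ge45$ |

Table 1: The three regimes for sufficiently many features.

Now fix $c$, $k$ and $d\ge k^4$. By Theorem 3 and the rank argument, transfer generically fails exactly when

$$c<L\le1+\frac{k}{c+1}.$$

Both small and large latent spaces are therefore safe. Transfer holds for every $L$ if and only if $k<c(c+1)$. About $\sqrt k$ labels suffice, however many latent classes there are.

**A single feature.** Some condition on $d$ is necessary. Let $d=1$, $c=2$ and $k=L=3$. Let $z$ be uniform with $p^*(y=1|z)=z/4$. Let $x$ equal $z$ with probability $1/2$ and each other value with probability $1/4$. Then $p^*(y=1|x)$ takes the values $7/16$, $1/2$ and $9/16$.

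Keep this conditional and change the feature distribution to $(0.1,0.8,0.1)$. The new model is DIG-optimal, since it still predicts $1/2$ when $x$ is missing. For $y'=\mathbb 1\{z=2\}$, however, it predicts $0.45$ instead of $1/3$. This failure is generic, because here $\dim\mathcal K_{\rm opt}\ge4-2$ while $\dim\mathcal K_{\rm tr}=1$. With $81$ generic three-valued features, Theorem 3 shows that no incorrect optimum remains.

## 5 RELATED WORK

We discuss the closest results and the sources of the proof ideas.

The DIG-LVM setting is due to Miyaguchi et al. (2022). Ipsen et al. (2022) also combine deep generative imputation with supervised learning, and Khosravi et al. (2019) average a fixed classifier over an imputation model. Le Morvan et al. (2021) prove that almost any smooth deterministic imputation permits Bayes-optimal prediction if the regressor is fitted to it. They also study imputations corrected for one fixed regressor. Here the imputer is trained for one target and must serve all second targets with no refitting. Mismatch between an imputer and a later analysis goes back to Meng (1994), and Vermunt et al. (2008) use latent class models for multiple imputation.

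The closest transfer guarantee is that of Lee et al. (2021, Section 3). Under conditional independence, they recover the class posterior linearly from the optimal predictor of a pretext target, provided that the class-conditional means of that target have full rank. The rank argument of Section 2.2 is the same idea applied to imputers. Recent transferability conditions for pre-trained embeddings also involve the rank of the source head (Shimizu, 2026). Theorems 3 and 6 concern the range $c<L$, where full rank is impossible. We know of no earlier guarantee for imputers in this range.

Allman et al. (2009) identify latent class parameters from the joint law. Liu et al. (2022) identify hidden Markov models from masked-prediction tasks, among competitors in the same family. Our competitors are arbitrary densities, and the features are never prediction targets. Writing the compatibility of conditionals as a linear system, as in Proposition 2, is classical (Arnold et al., 2001). Morton (2008) studies the algebraic relations among conditional probabilities.

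Lemma 4 is related to lower bounds on the number of terms of polynomials in an ideal (Draisma et al., 2021). It differs in bounding the joint support of several products, given that a cancellation occurs. The enclosure step in Section A.4 is a Picker–Chooser game in the sense of Beck (2002). It was suggested by the description of products of linear ideals by Conca & Herzog (2003). The divisibility step uses the standard Koszul relations. The proofs below do not rely on results from these papers.

## 6 CONCLUSION

For generic latent class data with many features, we have determined when an imputer trained through one label is correct for all targets of the latent class. With $c<L$, the joint law is recovered up to $k=L$, and transfer persists up to $k=(c+1)(L-1)-1$.

The thresholds in $k$ are exact, but we do not claim that the required number of features is optimal. The results concern the population objective under MCAR and exclude a null set of data distributions. The constant in Proposition 7 is not quantified and may be large. Bounding it, and finding the smallest sufficient $d$, remain open.

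## REFERENCES

E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A), 2009.

B. C. Arnold, E. Castillo and J. M. Sarabia. Conditionally specified distributions: An introduction. *Statistical Science*, 16(3), 2001.

J. Beck. Positional games and the second moment method. *Combinatorica*, 22, 2002.

A. Conca and J. Herzog. Castelnuovo–Mumford regularity of products of ideals. *Collectanea Mathematica*, 54, 2003.

J. Draisma, T. Kahle and F. Wiersig. No short polynomials vanish on bounded rank matrices. arXiv:2112.11764, 2021.

N. B. Ipsen, P.-A. Mattei and J. Frellsen. How to deal with missing data in supervised deep learning? *ICLR*, 2022.

P. Khosravi, Y. Liang, Y. Choi and G. Van den Broeck. What to expect of classifiers? Reasoning about logistic regression with missing features. *IJCAI*, 2019.

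M. Le Morvan, J. Josse, E. Scornet and G. Varoquaux. What's a good imputation to predict with missing values? *NeurIPS*, 2021.

J. D. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. *NeurIPS*, 2021.

B. Liu, D. Hsu, P. Ravikumar and A. Risteski. Masked prediction tasks: A parameter identifiability view. arXiv:2202.09305, 2022.

X.-L. Meng. Multiple-imputation inferences with uncongenial sources of input. *Statistical Science*, 9(4), 1994.

K. Miyaguchi, T. Katsuki, A. Koseki and T. Iwamori. Variational inference for discriminative learning with generative modeling of feature incompletion. *ICLR*, 2022.

J. Morton. Relations among conditional probabilities. arXiv:0808.1149, 2008.

Y. Shimizu. Econometrics with pre-trained embeddings for unstructured data. arXiv:2607.17378, 2026.

J. K. Vermunt, J. R. van Ginkel, L. A. van der Ark and K. Sijtsma. Multiple imputation of incomplete categorical data using latent class analysis. *Sociological Methodology*, 38, 2008.

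## A PROOFS

### A.1 PROOF OF PROPOSITION 2

*Proof.* If $\theta$ is DIG-optimal, then $r_\theta V_y=p_\theta(y,\cdot)$, which is additive. Conversely, let $r$ be as stated and put $p_\theta(y,x):=r(x)V_y(x)$. Additivity gives $p_\theta(y,u)=r(u)V_y(u)$ for all $u$. Hence $p_\theta$ has total mass one, $r_\theta=r$ and $p_\theta(y|u)=p^*(y|u)$.

For part 2, it suffices to consider $y'=z$, since the predictions for any second target are linear images of those for $z$. Bayes' rule gives

$$\hat p_\theta(z|u)-p^*(z|u)=\frac{p^*(z)}{p_\theta(u)}\left[\int(r_\theta v_z)(x)\,\mathrm dx-(r_\theta v_z)(u)\right],\tag{4}$$

where $x$ runs over the completions of $u$. The bracket vanishes for all $u$ exactly when $r_\theta v_z$ is additive. $\square$

### A.2 PROOF OF LEMMA 4

*Proof.* Let $Z(\tau):=\{z:g(\tau-e_z)\ne0\}$. By the independence assumption, every cancelled point has $|Z(\tau)|\ge c+1$. Fix a cancelled point $\tau_0$ and an index $i\in[L]$.

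Define the *children* of a cancelled point $\tau$ to be the points $\tau-e_z+e_i$ with $z\in Z(\tau)\setminus\{i\}$. There are at least $c$ of them. Each child $\tau'$ has $i\in Z(\tau')$, so it is either cancelled or in $\operatorname{supp}N_g$. Two distinct points $\tau,\tilde\tau$ share at most one child, because the equation $\tau-\tilde\tau=e_z-e_{z'}$ determines $z$ and $z'$.

Let $G_1$ be the set of children of $\tau_0$, and let $G_{n+1}$ be the set of children of the cancelled points in $G_n$. For $\tau\in G_n$, the $i$-th coordinate of $\tau-\tau_0$ is $n$ and all other coordinates are nonpositive. Hence these sets are disjoint for different pairs $(i,n)$.

Since $g$ has finite support, there is a last nonempty set $G_n$. It has no cancelled point, so it lies in $\operatorname{supp}N_g$. There are three cases.

- If $n=1$, then $|G_n|=|Z(\tau_0)\setminus\{i\}|$.
- If $n\ge2$ and $G_{n-1}$ has at least two cancelled points, then $|G_n|\ge2c-1\ge c+1$.
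- If $n\ge2$ and $G_{n-1}$ has exactly one cancelled point, then $|G_n|\ge c$. Since $|G_{n-1}|\ge c\ge2$, the set $G_{n-1}$ contains a further point of $\operatorname{supp}N_g$.

Thus the index $i$ accounts for at least $\min\{c+1,|Z(\tau_0)\setminus\{i\}|\}$ points of the support. Fix $c+1$ elements of $Z(\tau_0)$. Each of these indices accounts for at least $c$ points, and every other index for at least $c+1$. The total is at least $(c+1)L-(c+1)=\bar k$. $\square$

### A.3 A PROPERTY OF GENERIC DECODERS

For $t\in\mathbb Z^L$, define a function on $\mathcal U_j$ by $v_j^t(a):=\prod_zv_{j,z}(a)^{t_z}$.

**Lemma 9.** *For almost every decoder of a feature with $k\ge2$ values, the following holds. For every $n\in\mathbb Z$ and every $S\subseteq\Lambda_n$ with $|S|>\max\{k,L\}$, the functions $v_j^t$, $t\in S$, span $\mathbb R^{\mathcal U_j}$.*

*Proof.* It suffices to treat finite sets $S$, of which there are countably many, so fix one. The minors of the matrix $(v_j^t(a))_{a\in\mathcal U_j,t\in S}$ are rational functions of the decoder. It is therefore enough to find one decoder for which this matrix has rank $k+1$. For $w\in\mathbb R_{>0}^L$, write $\Phi(w):=(\prod_zw_z^{t_z})_{t\in S}$.

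Consider the line $w(\xi):=(\xi+1,\dots,\xi+L)$, $\xi>0$. We claim that the coordinates of $\Phi(w(\xi))$ span a space of dimension at least three. Divide them by $\prod_z(\xi+z)^{\min_{t\in S}t_z}$. The results are distinct monic polynomials of a common positive degree. Their roots lie in $\{-1,\dots,-L\}$, and no root is common to all of them. If they spanned at most two dimensions, any two of them would span the whole space and so would share no root. This would force $|S|\le L$, proving the claim.

Choose three points of the line with independent images under $\Phi$. Call the middle one $w_0$ and the others $w_1,w_2$. Then $w_0=\lambda_1w_1+\lambda_2w_2$ with $\lambda_1,\lambda_2>0$. Distinct monomials are linearly independent and $|S|\ge k+1$, so we can add positive vectors $w_3,\dots,w_k$ such that $\Phi(w_0),\dots,\Phi(w_k)$ are independent. Independence persists when we replace $w_0$ by $\sum_{a=1}^k\lambda_aw_a$ with small $\lambda_3,\dots,\lambda_k>0$.

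Set $v_{j,z}(a):=\lambda_aw_{a,z}/w_{0,z}$ for $a\in[k]$. This is a decoder. Its matrix arises from the rows $\Phi(w_0),\dots,\Phi(w_k)$ by rescaling rows and columns, with $w_0$ corresponding to $\bot$. Hence it has rank $k+1$. $\square$

### A.4 PROOF OF PROPOSITION 5

*Proof.* Fix decoders that satisfy Lemma 9. By Fubini's theorem, it suffices to prove equality for almost every $\pi$. Suppose that equality fails on a set of positive measure.

**Step 1: Making one class dominant.** Let $\mathcal K'$ be a complement of $\mathcal K_{\rm tr}$ in $\mathbb R^{\mathcal U}$, chosen independently of $\pi$. The map

$$\mathcal K'\ni r\mapsto\big(D_j(rV_y)\big)_{j,y}$$

has a matrix that is linear in $\pi$, and it is injective exactly when $\mathcal K_{\rm opt}=\mathcal K_{\rm tr}$. Its minors of order $\dim\mathcal K'$ are homogeneous polynomials vanishing on a subset of the simplex of positive measure. They therefore vanish identically.

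Let $\epsilon$ be an indeterminate. For the rest of the proof, substitute

$$\pi_{y1}:=1,\qquad\pi_{yz}:=\epsilon\,z^{y-1}\quad(z\ge2).$$

Any $c$ columns are independent over $\mathbb R(\epsilon)$, by the Vandermonde determinant. The map above has a nonzero kernel over $\mathbb R(\epsilon)$. After clearing denominators and common powers of $\epsilon$, we obtain a polynomial $r=r_0+\epsilon r_1+\cdots$ such that every $rV_y$ is additive and $r_0\in\mathcal K'\setminus\{0\}$.

**Step 2: Moments.** For $\mathbf t=(t_1,\dots,t_d)\in(\mathbb Z^L)^d$, define

$$\widehat F(\mathbf t):=D_1\cdots D_d\Big(F\prod_jv_j^{t_j}\Big).$$

For $s\in\mathbb Z^L$, write $\mathbf t+s:=(t_1+s,\dots,t_d+s)$. We use three facts.

- (a) $\widehat{Fv_z}(\mathbf t)=\widehat F(\mathbf t+e_z)$.
- (b) If $F$ is additive and some $t_j=0$, then $\widehat F(\mathbf t)=0$.
- (c) Let $F$ be real with $\widehat F(\mathbf t)\ne0$, and let $S\subseteq\Lambda_1$ have more than $\kappa$ elements. Then any one exponent $t_j$ can be replaced by some element of $S$ so that the moment stays nonzero.

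The first two follow from the definition. The third follows from Lemma 9, because the moment is linear in the function $v_j^{t_j}$.

Since $r_0\notin\mathcal K_{\rm tr}$, we may renumber the features so that $D_1(r_0v_{z_0})\ne0$ for some $z_0$. By Lemma 9, the products $\prod_{j\ge2}v_j^{t_j}$ with $t_j\in\Lambda_0$ span all functions of $u_{-1}$. Hence some moment of $r_0v_{z_0}$ with exponents in $\Lambda_0$ and $t_1=0$ is nonzero. By (a), there is $\mathbf t\in\Lambda_1^d$ with

$$t_1=e_{z_0},\qquad\widehat{r_0}(\mathbf t)\ne0.\tag{5}$$

**Step 3: Enclosure.** Call two points of $\Lambda_1$ adjacent if they differ by $e_z-e_{z'}$ for some $z\ne z'$. Each point has $L(L-1)$ neighbors. Let $\Delta:=\{e_1,\dots,e_L\}$.

We modify and freeze the exponents one at a time, preserving Equation 5. Let $T$ be the set of frozen exponents, initially $\{t_1\}$. Let $H_n$ be the set of points reachable from $\Delta\setminus T$ by a path of length at most $n$ that avoids $T$. These sets can only shrink as $T$ grows, and $|H_0|\le\kappa$.

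Run stages $n=1,\dots,\kappa$. In stage $n$, repeat the following as long as $|H_n|>\kappa$: take an unfrozen feature, move its exponent into $H_n$ by (c), and freeze it.

Each repetition removes at least one point from $H_n$. At the start of the stage we have $|H_{n-1}|\le\kappa$, and so $|H_n|\le\kappa+\kappa L(L-1)$. The whole procedure therefore uses at most $1+\kappa^2L(L-1)\le d$ features.

At the end, $H:=H_\kappa$ has at most $\kappa$ points. No point lies at distance exactly $\kappa$, since a shortest path to it would contain $\kappa+1$ points of $H$. Consequently,

$$|H|\le\kappa,\qquad H\cap T=\emptyset,\qquad H\cup T\text{ contains }\Delta\text{ and all neighbors of }H.\tag{6}$$

**Step 4: Extracting a short product.** With the final $\mathbf t$, define

$$M(s):=\widehat r(\mathbf t-s)\quad(s\in\Lambda_0),\qquad N_y(\tau):=\sum_z\pi_{yz}M(\tau-e_z)\quad(\tau\in\Lambda_1).$$

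These take values in $\mathbb R[\epsilon]$. By (a), $N_y(\tau)=\widehat{rV_y}(\mathbf t-\tau)$. By (b), $N_y$ vanishes on $T$.

For all $\sigma\in\Lambda_2$ and $y,y'\in[c]$,

$$\sum_z\pi_{yz}N_{y'}(\sigma-e_z)=\sum_z\pi_{y'z}N_y(\sigma-e_z),\tag{7}$$

because both sides equal $\sum_{z,z'}\pi_{yz}\pi_{y'z'}M(\sigma-e_z-e_{z'})$.

Equation 7 remains true when every $N_y$ is set to zero outside $H$. Indeed, the points $\sigma-e_z$ are pairwise adjacent. If one of them lies in $H$, all of them lie in $H\cup T$ by Equation 6, and no term changes. Otherwise all terms become zero.

Now work in the unique factorization domain $\mathbb R[\epsilon][X_1^{\pm1},\dots,X_L^{\pm1}]$, and put

$$P_y:=\sum_{\tau\in H}N_y(\tau)X^\tau,\qquad\ell_y:=\sum_z\pi_{yz}X_z.$$

The truncated Equation 7 says that $\ell_yP_{y'}=\ell_{y'}P_y$. The forms $\ell_1$ and $\ell_2$ are distinct and monic of degree one in $X_1$, so they are coprime. Thus $P_1=g\ell_1$ for some $g$ in the ring, and then $P_y=g\ell_y$ for all $y$. By homogeneity, $g=\sum_{s\in\Lambda_0}g(s)X^s$. In the notation of Lemma 4, this gives $\operatorname{supp}N_g\subseteq H$.

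Since $e_1\in H\cup T$, the coefficient of $X_1$ in $P_1$ is $N_1(e_1)$. At $\epsilon=0$ it equals $\widehat{r_0}(\mathbf t)\ne0$. The coefficient of $X_1$ in $g\ell_1$ at $\epsilon=0$ is $g(0)|_{\epsilon=0}$. Hence $g(0)\ne0$.

On the other hand, $e_{z_0}\in T$, so $N_g(e_{z_0})=0$. The point $e_{z_0}$ is therefore cancelled. Lemma 4 over $\mathbb R(\epsilon)$ gives $|H|\ge\bar k>\kappa$, contradicting Equation 6. $\square$

### A.5 PROOF OF THEOREM 6

*Proof of part 1.* Let $R:=[d]\setminus B$ and factor $v_z=v_z^Bv_z^R$. A superscript $B$ on $\mathcal K$ refers to the model that has only the features in $B$. The space $\mathcal K^B_{\rm opt}$ is unchanged when $\pi$ is multiplied by a positive constant, so $\pi$ need not be normalized. Rescaling the columns of $\pi$ preserves null sets. Proposition 5 and Fubini's theorem thus give two properties for almost every $(\pi,(v_j)_{j\in B})$.

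- (I) For almost every $u_R$, we have $\mathcal K^B_{\rm opt}=\mathcal K^B_{\rm tr}$ when each $\pi_z$ is replaced by $v_z^R(u_R)\pi_z$.
- (II) There is an auxiliary feature with $L$ values and an invertible decoder matrix $(w_z(a))$ such that $\mathcal K_{\rm opt}=\mathcal K_{\rm tr}$ for $B$ together with this feature.

Let $\theta$ be DIG-optimal and write $r=r_\theta$. By Proposition 2 and (I), $r(\cdot,u_R)\in\mathcal K^B_{\rm tr}$ for almost every $u_R$. Hence $D_j(rv_z)=0$ for all $j\in B$.

Next let $j\in R$, and fix the other coordinates in $R$ outside a null set. Define $\beta_z:=D_j(rv_z^R)$ as a function of $u_B$. The integral is finite because $rv_z\le p_\theta(u)/p^*(z)$. Since $\mathcal K^B_{\rm tr}$ is a finite-dimensional linear space, $\beta_z\in\mathcal K^B_{\rm tr}$. The equations $D_j(rV_y)=0$ read

$$\sum_z\pi_{yz}v_z^B\beta_z=0\qquad(y\in[c]).\tag{8}$$

On $B$ together with the auxiliary feature, define $h$ by

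$$h(u_B,\bot)=0,\qquad\sum_{a\in[L]}w_z(a)h(u_B,a)=\beta_z(u_B)\quad(z\in[L]).$$

Every slice $h(\cdot,a)$ lies in $\mathcal K^B_{\rm tr}$, so $h$ satisfies the equations of $\mathcal K_{\rm opt}$ in the directions of $B$. In the auxiliary direction, those equations are Equation 8. By (II), $h\in\mathcal K_{\rm tr}$, which gives $\beta_z=0$ for all $z$. Thus $D_j(rv_z)=0$ also for $j\in R$, and $\theta$ transfers by Proposition 2. $\square$

*Proof of part 2.* Let $S:=\{e_{z'}-e_z:z\le c+1,\ z'\ne z\}$, which has $\bar k$ elements. We first show that, for each feature, the constant function $1$ is not in the span of $\{v_j^t:t\in S\}$.

For a categorical feature we have $k_j\ge\bar k\ge L$. Extend $S\cup\{0\}$ to $k_j+1$ points of $\Lambda_0$. By Lemma 9, the corresponding functions form a basis, which proves the claim.

For a Gaussian feature, each $v_j^t$ with $t\in S$ is the exponential of a nonconstant polynomial. A linear relation on $[0,1]$ extends to $\mathbb R$ by analyticity. After proportional terms are merged, these exponentials and the constant function have distinct growth rates at $+\infty$. They are therefore independent, so the claim holds even on $[0,1]$.

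It follows that there are bounded functions $b_j$ on $\mathcal U_j$, supported in $[0,1]$ for real features, such that

$$D_jb_j=1,\qquad D_j(b_jv_j^t)=0\quad(t\in S).$$

Put $b:=\prod_jb_j$. Then $b$ is not additive, while $bv_{z'}/v_z$ is additive for $z\le c+1$ and $z'\ne z$.

Choose $\gamma\ne0$ with $\sum_{z\le c+1}\gamma_z\pi_z=0$, and let $h:=\sum_{z\le c+1}\gamma_zb/v_z$. This function is bounded. By Equation 3, every $hV_y$ is additive. For $z\le c+1$, the function $hv_z$ is $\gamma_zb$ plus an additive function, so it is not additive when $\gamma_z\ne0$.

For small $\lambda>0$, the function $1+\lambda h$ is positive. Normalize it to equal one at $(\bot,\dots,\bot)$. Proposition 2 then gives a DIG-optimal density that does not transfer. $\square$

This counterexample is itself an LVM with finitely many classes and factorized decoders. For small $\lambda$, the function $1+\lambda h$ is an average of functions $1+\prod_j\phi_j(x_j)$ with $|\phi_j|<1$. Each of these is the average of $\prod_j(1+s_j\phi_j)$ over the sign vectors $s$ with $\prod_js_j=1$.

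### A.6 PROOF OF THEOREM 3

*Proof.* Part 3 follows from Theorem 6.

For part 2, Proposition 5 with $\kappa=k$ gives $\mathcal K_{\rm opt}=\mathcal K_{\rm tr}$, so DIG transfers. By Equation 2, this space has dimension $(k+1-L)^d$. By Proposition 2, the optimal densities are in affine bijection with

$$\{r\in\mathcal K_{\rm opt}:r>0,\ r(\bot,\dots,\bot)=1\}.$$

This is a nonempty, relatively open, convex subset of an affine hyperplane of $\mathcal K_{\rm opt}$.

For part 1, first consider models with exactly $k$ latent classes. For almost all of them, $\mathcal K_{\rm opt}=\mathcal K_{\rm tr}$. If $c\ge k$, this is the rank argument. If $c<k$, it is Proposition 5 with $L=\kappa=k$, since $k<(c+1)(k-1)$ and $d\ge k^4$. By Equation 2, some such model therefore has $\dim\mathcal K_{\rm opt}=1$.

The equations defining $\mathcal K_{\rm opt}$ have coefficients that are linear in the table $p^*(y,x)$. Hence one of their minors of order $|\mathcal U|-1$ is a polynomial $Q(p^*)$ that is nonzero at this model. Wherever $Q\ne0$, the space $\mathcal K_{\rm opt}$ consists of the constants, and $p^*$ is the only optimum.

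For $L\ge k$, the model just found lies in the closure of the $L$-class family, with $\pi_z=0$ for $z>k$. So $Q$ is not identically zero as a polynomial in $(\pi,v)$, and it is nonzero almost everywhere. $\square$

### A.7 PROOF OF PROPOSITION 7

*Proof.* All implied constants depend only on $(\pi,v)$ and the mask distribution. There are finitely many $u$, each of positive probability, so Pinsker's inequality gives

$$|r_\theta(u)V_y(u)-p_\theta(y,u)|=p_\theta(u)\,|p^*(y|u)-p_\theta(y|u)|=O\big(\sqrt{\mathcal E(\theta)}\big).$$

Since $p_\theta(y,\cdot)$ is additive, $D_j(r_\theta V_y)=O(\sqrt{\mathcal E(\theta)})$. The linear map $r\mapsto(D_j(rV_y))_{j,y}$ has kernel $\mathcal K_{\rm tr}$. Hence $r_\theta$ is within distance $O(\sqrt{\mathcal E(\theta)})$ of $\mathcal K_{\rm tr}$.

The bracket in Equation 4 is linear in $r_\theta$ and vanishes on $\mathcal K_{\rm tr}$. Together with $p_\theta(u)\ge\eta p^*(u)$, this yields

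$$|\hat p_\theta(z|u)-p^*(z|u)|=O\big(\eta^{-1}\sqrt{\mathcal E(\theta)}\big).$$

Also $\hat p_\theta(z|u)\ge\min_xp^*(z|x)>0$. Bounding the KL divergence by the $\chi^2$ divergence proves the claim for $y'=z$. The data processing inequality extends it to every second target. $\square$

### A.8 PROOF OF COROLLARY 8

*Proof.* Neither $\mathcal K_{\rm opt}$ nor part 1 of Proposition 2 uses the latent structure. The polynomial $Q$ of Section A.6 therefore certifies uniqueness of the optimum for any positive table. It is nonzero at some model with $k$ classes, and hence, by continuity, at some $p^*_\omega$. The function $\omega\mapsto Q(p^*_\omega)$ is real-analytic and not identically zero on a connected open set, so its zero set is null. $\square$
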